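# Direct Loss Minimization under Arbitrary Data Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct loss minimization estimates the gradient of an expected task loss by comparing a prediction with a loss-augmented prediction. Its justification, the loss gradient theorem, has relied on a regular data distribution or on noise added to the scores. In this paper we prove a version with no assumption on the distribution. It covers the standard network architectures, including non-smooth ones, and allows tied predictions and infinite output spaces. We show that the expected loss is differentiable at almost every parameter and that the direct update converges to its gradient locally in measure. For classifiers with output biases the update converges at almost every parameter, again for every distribution. Two constructions mark the limits of the theorem: pointwise convergence can fail for a linear model without biases, and convergence in measure can fail for infinitely differentiable scores.

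## 1. Introduction

A structured predictor returns the output with the highest score and is judged by a task loss such as average precision. On a single example this loss jumps as the parameters move, and between jumps it is often constant. The gradient of the expected loss therefore cannot be found by differentiating example by example.

McAllester et al. (2010) showed, for linear scores, that this gradient is a limit of differences between ordinary and loss-augmented inference. Song et al. (2016) extended the result to non-linear scores and used it to train deep networks. Both theorems concern finite output spaces, and both proofs integrate a continuous density across a thin slab around the decision boundary. Whether such a density exists depends on the unknown distribution and on the current parameters.

Later work supplies the regularity in other ways. Lorberbom et al. (2019) add Gumbel noise to smooth scores, and Cohen Indelman and Hazan (2021) use low-dimensional noise with a learned scale. The objective then becomes the loss of a randomized predictor. Gupta and Huang (2024) bound the error in the values of the associated surrogate, assuming that the scores have a Lipschitz log-density. For continuous outputs, similar difference formulas appear in Domke (2010), Scellier and Bengio (2017) and Kwon et al. (2024), in settings where the solutions of the inference problem do not jump.

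In this paper we remove the conditions on the distribution and leave the predictor unchanged. We also remove the requirements that the scores be differentiable and the output space finite. Our one hypothesis can be checked from the architecture and the loss. In exchange, the conclusion concerns typical parameters instead of a prescribed one, and we show that this cannot be avoided.

## 2. Direct Loss Minimization for Arbitrary Distributions

Let $z=(x,y)$ be an example drawn from a Borel probability measure $\mathcal D$ on a subset of a Euclidean space. Let $\mathcal Y\subset\mathbb R^q$ be a non-empty compact set of outputs, $F(x,\hat y,w)$ a score with parameters $w\in\mathbb R^A$, and $L(y,\hat y)\in[0,1]$ a task loss. For $\epsilon>0$ the two inference problems are

$$
y_w\in\arg\max_{\hat y\in\mathcal Y}F(x,\hat y,w),\qquad
y_{\rm direct}\in\arg\max_{\hat y\in\mathcal Y}\,\big[F(x,\hat y,w)\pm\epsilon L(y,\hat y)\big].
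$$

They define the expected direct update

$$
g^\pm_\epsilon(w)=\pm\frac1\epsilon\,\mathbb E\big[\nabla_wF(x,y_{\rm direct},w)-\nabla_wF(x,y_w,w)\big].\tag{1}
$$

If the score of a maximizer is not differentiable at $w$, we use the gradient of the corresponding maximum value in its place. Up to null sets, this convention matters only for infinite $\mathcal Y$.

Write $R(w)=\mathbb E[L(y,y_w)]$. The General Loss Gradient Theorem of Song et al. (2016) states that $g^\pm_\epsilon(w)\to\nabla R(w)$ as $\epsilon\to0$, for finite $\mathcal Y$ and under their regularity conditions. Without such conditions ties may have positive probability, for instance when rectified units are inactive. We therefore introduce the pessimistic and optimistic risks

$$
R_+(w)=\mathbb E\Big[\max_{\hat y\in\arg\max F(x,\cdot,w)}L(y,\hat y)\Big],\qquad
R_-(w)=\mathbb E\Big[\min_{\hat y\in\arg\max F(x,\cdot,w)}L(y,\hat y)\Big].
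$$

Our hypothesis uses o-minimal structures, a standard framework for non-smooth networks (Davis et al., 2020; Bolte and Pauwels, 2021).

**Definition 1.** The pair $(F,L)$ is *tame* if both functions are definable in one o-minimal expansion of the real field and, for each fixed $(x,y)$, the functions $F(x,\cdot,\cdot)$ and $L(y,\cdot)$ are continuous and subanalytic.

Any finite composition of polynomials, maxima, $\exp$ and $\operatorname{erf}$, together with logarithms, reciprocals and square roots of positive quantities, has these properties. It is definable in the Pfaffian closure of the real field (Speissegger, 1999), and on compact sets it is built from maxima and analytic functions. This covers convolutions, ReLU, max-pooling, sigmoids, GELU, softmax attention, and normalization layers with a positive stabilizer. When $y$ and $\hat y$ range over finite sets, every loss qualifies.

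**Theorem 1 (Distribution-Free Loss Gradient Theorem).** *Let $(F,L)$ be tame and let $\mathcal D$ be arbitrary. The following hold for either sign.*

1. *$R_\pm$ is Fréchet differentiable at Lebesgue-almost every $w$.*
2. *Each $g_\epsilon^\pm$ is defined almost everywhere, and $g^\pm_\epsilon\to\nabla R_\pm$ locally in measure. That is, for every bounded box $Q$ and every $\eta>0$,*
$$
\lim_{\epsilon\to0}\operatorname{vol}\{w\in Q:\ |g^\pm_\epsilon(w)-\nabla R_\pm(w)|>\eta\}=0 .
$$
3. *If $R_+=R_-$ almost everywhere, both statements hold with $R$ in place of $R_\pm$, for every measurable tie-breaking rule.*

*Proof.* See Sections A–C of the supplementary material. ∎

In particular, the update converges almost everywhere along some sequence $\epsilon_n\to0$. At almost every $w$ where the full limit exists, that limit is $\nabla R_\pm(w)$.

The theorem also distinguishes the two signs. The positive update differentiates the pessimistic risk and the negative update differentiates the optimistic one. Section 4.1 shows that they can differ on an open set.

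The proof starts from the known relation between (1) and the ramp loss (McAllester and Keshet, 2011). On a line in parameter space, the ramp loss of one example makes boundedly many transitions, each on a scale $\epsilon^\gamma$ for a rational $\gamma$. The ramp loss also changes little when $\epsilon$ is multiplied by a factor close to one, and this prevents a transition from being narrower than its own scale. The derivative of each transition thus acts as an averaging kernel, to which Lebesgue's differentiation theorem applies for any measure.

In practice the expectation in (1) is replaced by a mini-batch average. This estimate is consistent under the conditions familiar from kernel density estimation (Devroye, 1983).

**Corollary 1.** *In the setting of Theorem 1, suppose that for each $x$ the scores are locally Lipschitz in $w$, uniformly in $\hat y$. Let $\hat g_n^\pm$ be the version of (1) computed from $n$ independent examples with $\epsilon=\epsilon_n$. Let $w$ be drawn independently from any probability density. If $\epsilon_n\to0$ and $n\epsilon_n\to\infty$, then $\hat g_n^\pm(w)\to\nabla R_\pm(w)$ in probability.*

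The proof is in Section C and uses no moment of the Lipschitz constant. Throughout, $\nabla R_\pm$ is the classical gradient. It does not record jumps of the risk, and we make no claim about the convergence of training.

## 3. Direct Loss Minimization for Finite Output Spaces

For the usual classification and ranking models, the limit also exists pointwise. In this section $\mathcal Y$ is finite and ties are broken by a fixed ordering. We consider two kinds of model.

A model has *output biases* if $w=(\theta,b)$ and

$$
F(x,\hat y,w)=f(x,\hat y,\theta)+\langle a_{\hat y},b\rangle
$$

with pairwise distinct vectors $a_{\hat y}$. Examples are classifiers with a bias in the last layer and labeling models with a bias for each position and label.

A model is *piecewise multilinear* if every difference $F(x,\hat y,w)-F(x,\hat y',w)$ equals, at each $(x,w)$, a member of a fixed finite list $P_1(x,w),\dots,P_m(x,w)$. Here each $P_r$ is a polynomial in $w$ of degree at most one in each coordinate, with coefficients definable in $x$. We let $\kappa(x)$ be the largest of $16$ and the numbers $|c|$ and $1/|c|$, where $c$ runs over the non-zero coefficients at $x$.

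Feed-forward networks with ReLU and max-pooling are piecewise multilinear when each weight belongs to one layer, and the coefficients are then affine in $x$. The same holds for the pairwise ranking score of Song et al. (2016) built on such a network, in which the output bias cancels.

**Theorem 2 (Pointwise Loss Gradient Theorem).** *Let $\mathcal Y$ be finite and $(F,L)$ tame. Then*

$$
\lim_{\epsilon\to0}g^\pm_\epsilon(w)=\nabla R_\pm(w)\quad\text{for almost every }w
$$

*in each of the following cases.*

1. *The model has output biases and $\mathcal D$ is arbitrary. Here $R_\pm$ may be replaced by $R$.*
2. *The model is piecewise multilinear and $\mathbb E[\log\log\kappa(x)]<\infty$.*

*Proof.* See Section D of the supplementary material. ∎

The second case involves averages whose width varies from one example to the next. Such averages also arise in Assani's counting problem in ergodic theory, where integrability is insufficient (Assani et al., 2005) and an $L\log\log L$ condition suffices (Demeter and Quas, 2004). Our moment condition is the analogue of the latter result, and the example in Section 4.2 is an analogue of the former.

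## 4. Evaluation on Synthetic Examples

We test the form of Theorem 1 on examples that can be computed exactly. In all of them $\mathcal Y=\{0,1\}$, the loss is the 0-1 loss, and output $0$ has score zero.

### 4.1 Ties and exceptional parameters

**Dataset:** The input $x$ is uniform on $[0,1]$ and $y=0$.

**Results:** With $F(x,1,w)=\max(0,w-x)$ and $0<\epsilon<w<1$, we have $g^+_\epsilon(w)=0$ and $g^-_\epsilon(w)=1$. These match $R_+(w)=1$ and $R_-(w)=w$, so no single risk can serve both signs.

With $F(x,1,w)=w-x$ the risk is not differentiable at $w=0$, so an exceptional set is necessary. In this model an example contributes to the update with probability at most $\epsilon$. A mini-batch therefore returns zero with probability at least $(1-\epsilon)^n$, although $R'=1$ on $(0,1)$. Hence Corollary 1 needs $n\epsilon_n\to\infty$.

### 4.2 Linear scores without biases

This example shows that convergence in measure cannot be replaced by convergence almost everywhere in Theorem 1, even for bounded inputs.

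**Dataset:** Draw $N=4^n$ with probability $2^{-n}$, $n\ge1$. Independently draw $s$ uniformly from $[0,1]$. Put $p=4^{N+1}$ and $p_i=p-4^i/2$ for $1\le i\le N+1$. Let $d_i(s)$ be the binary digit of $s$ in position $p_i$, and set

$$
\tau(s)=\sum_{i=1}^N4^id_i(s),\qquad x=2^{-\tau(s)}(1,-s),\qquad y=1 .
$$

The score is $F(x,1,w)=\langle w,x\rangle$.

**Results:** Consider the cone where $w_2>0$ and $t=w_1/w_2\in(0,1)$. There $R(w)=1-t$ is analytic. We show that $\limsup_{\epsilon\to0}|g^\pm_\epsilon(w)|=\infty$ almost everywhere in this cone.

The first coordinate of $-w_2g^+_\epsilon(w)$ is

$$
\mathbb E\big[h^{-1}\mathbf 1\{0<t-s<h\}\big],\qquad h=\epsilon2^{\tau(s)}/w_2 .\tag{2}
$$

For the negative update the interval lies on the other side of $t$, and the argument is the same. Condition on $N$ and choose $\epsilon=w_22^{-p-\tau(t)}$, so that $h=2^{-p+\tau(s)-\tau(t)}$.

Call $i\le N$ *good* if $d_i(t)=0$ and $t$ lies in the middle half of its dyadic cell of length $2^{-p_{i+1}}$. Fix a good $i$ and a pattern $e\in\{0,1\}^{i-1}$. Consider those $s$ whose digits $(d_1,\dots,d_N)$ equal $(e,1,d_{i+1}(t),\dots,d_N(t))$. They share one value of $u=\tau(s)-\tau(t)$, and

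$$
4^i/2+1\le u\le2\cdot4^i-2 .
$$

By the upper bound, $(t-h,t+h)$ stays inside the cell, so the digits $d_j$ with $j>i$ are constant on it. By the lower bound, $h$ is a multiple of the period $2^{1-p_i}$ of $(d_1,\dots,d_i)$. These $s$ therefore occupy a fraction $2^{-i}$ of $(t-h,t)$ and contribute $2^{-i}$ to the conditional expectation in (2).

The sets belonging to different pairs $(i,e)$ are disjoint, so each good index contributes $1/2$.

For uniform $t$ the indices are good independently, each with probability $1/4$. By Chebyshev's inequality, fewer than $N/8$ are good with probability at most $12/N$. By the Borel–Cantelli lemma, for almost every $t$ and all large $n$, our choice of $\epsilon$ makes (2) at least $2^{-n}4^n/16$. This bound tends to infinity while $\epsilon\to0$.

### 4.3 Infinitely differentiable scores

This example shows that subanalyticity cannot be replaced by smoothness.

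**Dataset:** Let $s$ be uniform on $[0,1]$ and put $h_n=2^{-4^n}$. Start from $a_0(s)=1$, and let $a_n(s)$ be the least number $\ge a_{n-1}(s)$ for which $s+h_na_n(s)\in h_n^{3/2}\mathbb Z$. The $n$-th increment is below $h_n^{1/2}$. Thus $a=\lim_n a_n(s)$ lies in $[1,2]$, and $0\le a-a_n(s)\le2h_n^2$. Take $x=(s,a)$, $y=1$ and

$$
F(x,1,w)=\operatorname{sign}(w-s)\exp(-a/|w-s|),
$$

with value $0$ at $w=s$. This score is definable and $C^\infty$.

**Results:** The prediction is almost surely unique, and $R'(w)=-1$ on $(0,1)$. Put $h=1/\log(1/\epsilon)$. By a change of variables, $-g^+_\epsilon$ is the density of

$$
W=s+\frac{ah}{1+hE},
$$

where $E$ is an independent standard exponential variable.

For $h=h_n$ and $E\le h_n^{-1/4}$, the point $W$ lies within $2h_n^3+2h_n^2E\le4h_n^{7/4}$ of the grid $h_n^{3/2}\mathbb Z$. This neighborhood of the grid has measure $O(h_n^{1/4})$ in $[0,1]$. Outside it, the density has integral at most $\exp(-h_n^{-1/4})$. Hence $g^+_\epsilon\to0$ in measure on $(0,1)$ along this sequence, although $R'=-1$.

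## 5. Conclusion

For tame models, the direct update converges locally in measure to the gradient of the task risk under every data distribution. The result allows non-smooth scores, ties and compact output spaces. For finite output spaces with output biases, the convergence holds almost everywhere. It remains open which tame models with infinite output spaces have almost-everywhere convergence for every distribution.

## Supplementary Material

### A. Preliminaries

We use the following facts from van den Dries (1998) and van den Dries and Miller (1996).

**(F1)** Definability is preserved by first-order constructions, including maxima, limits and derivatives. Definable sets are Borel and have Lebesgue-null boundary, and countable definable sets are finite. Definable functions admit $C^2$ cell decompositions, so they are differentiable almost everywhere.

**(F2)** In a definable family of functions of one variable, one can delete boundedly many points, depending definably on the parameter, so that on each remaining interval the function is $C^1$ and either is constant or has nowhere-zero derivative. The finite sets in a definable family have bounded size.

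**(F3)** Bounded subanalytic sets are definable in the o-minimal structure $\mathbb R_{\rm an}$. A function $u(\epsilon)$ definable there either vanishes for all small $\epsilon>0$ or satisfies $u(\epsilon)\sim c\epsilon^\gamma$ with $c\ne0$ and $\gamma\in\mathbb Q$. In the second case $\epsilon u'(\epsilon)/u(\epsilon)\to\gamma$.

For a finite signed measure $\nu$ on $\mathbb R$, let $\nu'$ denote the density of its absolutely continuous part. A *step function* is a finite linear combination of indicators of bounded intervals, which may be single points. The distribution function of $\nu$ has derivative $\nu'$ almost everywhere. Hence, for almost every $t$ and every step function $q$,

$$
\lim_{h\downarrow0}\frac1h\int q\Big(\frac{t-s}h\Big)\,d\nu(s)=\nu'(t)\int q .\tag{3}
$$

For $\nu\ge0$, the Hardy–Littlewood maximal function $\mathcal M\nu(t)=\sup_{r>0}\nu([t-r,t+r])/(2r)$ satisfies $\operatorname{vol}\{\mathcal M\nu>\lambda\}\le2\|\nu\|/\lambda$. Upper and lower limits of jointly Borel functions over a real parameter are Lebesgue measurable, by the projection theorem, so Fubini's theorem applies to them.

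It suffices to treat the positive sign. Indeed, the negative update for $L$ is minus the positive update for $1-L$, whose pessimistic risk is $1-R_-$.

Define the score gap and the ramp loss by

$$
\Delta(x,\hat y,w)=\max_{\hat y'}F(x,\hat y',w)-F(x,\hat y,w),\qquad
\rho_\epsilon(z,w)=\max_{\hat y}\Big[L(y,\hat y)-\frac{\Delta(x,\hat y,w)}\epsilon\Big].
$$

The ramp loss is definable in $(z,w,\epsilon)$, is continuous in $w$, and takes values in $[0,1]$. Its maximizers are the possible values of $y_{\rm direct}$, and they satisfy $\Delta\le\epsilon$. By compactness of $\mathcal Y$, as $\epsilon\downarrow0$ it decreases to

$$
\rho_0(z,w)=\max\{L(y,\hat y):\Delta(x,\hat y,w)=0\},
$$

and $R_+=\mathbb E\rho_0$. Using a maximizer for $\epsilon$ as a candidate for $\epsilon'$ gives

$$
0\le\rho_\epsilon-\rho_{\epsilon'}\le\epsilon/\epsilon'-1\qquad(0<\epsilon'\le\epsilon).\tag{4}
$$

A maximum of functions touches each active function from above, so their gradients agree wherever both exist. By (F1) and Fubini's theorem, for each $\epsilon$ and almost every $w$, the random vector averaged in (1), including the factor $1/\epsilon$, is almost surely $\nabla\rho_\epsilon(z,w)$.

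By (F2), $\rho_\epsilon$ has boundedly many monotone pieces on each coordinate line. It is therefore absolutely continuous on that line, with uniformly bounded variation. Consequently

$$
\int_Q|\nabla\rho_\epsilon(z,w)|\,dw\le C_Q\qquad\text{for all }z,\epsilon.\tag{5}
$$

In particular $g_\epsilon^+=\mathbb E\nabla\rho_\epsilon$ is defined almost everywhere. A bound of the form (5) holds, for the same reason, for every uniformly bounded definable family.

### B. Differentiability of the Risk

**Lemma 1.** *Let $S_\zeta\subset\mathbb R^A$ be a definable family of sets, and let $\zeta$ have any distribution. Then $\pi(w)=\Pr(w\in S_\zeta)$ is Fréchet differentiable almost everywhere.*

*Proof.* Put $d_\zeta(w)=\min(1,\operatorname{dist}(w,\partial S_\zeta))$. If $|w'-w|=r<1$, then

$$
|\pi(w')-\pi(w)|\le\Pr(d_\zeta(w)\le r).
$$

The boundary $\partial S_\zeta$ is null, so $|\nabla d_\zeta|=1$ almost everywhere on $\{d_\zeta<1\}$. By Fubini's theorem, for almost every $w$ and all $r<1$,

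$$
\Pr(d_\zeta(w)\le r)\le\sum_{i=1}^A\Pr\big(d_\zeta(w)\le r,\ |\partial_id_\zeta(w)|\ge A^{-1/2}\big).\tag{6}
$$

Fix a line in direction $i$, with coordinate $t$. On this line, the set $\{|\partial_id_\zeta|\ge A^{-1/2}\}$ is a union of boundedly many points and bounded open intervals, on each of which $d_\zeta$ is $C^1$ and monotone. Let $\nu$ be the expected counting measure of these points and of the endpoints of these intervals. It is a finite measure.

Suppose that $t$ lies in one of the intervals and $d_\zeta(t)\le r$. Since $d_\zeta\ge0$, the endpoint toward which $d_\zeta$ decreases is within $r\sqrt A$ of $t$. The $i$-th term of (6) is therefore at most $2r\sqrt A\,\mathcal M\nu(t)$, and $\mathcal M\nu$ is finite almost everywhere.

Another application of Fubini's theorem gives

$$
\limsup_{w'\to w}\frac{|\pi(w')-\pi(w)|}{|w'-w|}<\infty\quad\text{for almost every }w .
$$

Stepanov's theorem (Federer, 1969, 3.1.9) states that a function is differentiable at almost every point where this upper limit is finite. ∎

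### C. Convergence of the Direct Update

Fix a coordinate line with coordinate $t$, and a bounded open interval $I$ on it. Write $\rho_\epsilon(z,t)$ for the restriction of the ramp loss to this line.

**Lemma 2.** *There are rationals $\gamma_1,\dots,\gamma_N\ge0$ and Borel functions $s_r(z)$ and $\phi_r(z,v)$, with $\int|\phi_r(z,v)|\,dv\le1$, such that for every $z$*

$$
\lim_{\epsilon\to0}\int_{\mathbb R}\Big|\mathbf 1_I(t)\,\partial_t\rho_\epsilon(z,t)-\sum_{r=1}^N\epsilon^{-\gamma_r}\phi_r\Big(z,\frac{t-s_r(z)}{\epsilon^{\gamma_r}}\Big)\Big|\,dt=0 .\tag{7}
$$

*Proof.* We suppress $z$ from the notation.

*Step 1: level crossings.* For $\lambda\in(0,1)$, consider the points $t\in I$ at which $\rho_\epsilon(t)=\lambda$ and $\partial_t\rho_\epsilon(t)$ exists and is non-zero. They form a definable set containing no interval, so their number is bounded uniformly in $(z,\lambda,\epsilon)$. Let $t_j(\lambda,\epsilon)$ be the $j$-th smallest, and let $\sigma_j(\lambda,\epsilon)$ be the sign of the derivative there. Put $\sigma_j=0$ if there is no $j$-th point.

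Changing variables on each monotone piece gives the identity of measures

$$
\mathbf 1_I\,\partial_t\rho_\epsilon\,dt=\sum_j\int_0^1\sigma_j(\lambda,\epsilon)\,\delta_{t_j(\lambda,\epsilon)}\,d\lambda .\tag{8}
$$

Fix $j$. For each $\lambda$, the sign is constant for small $\epsilon$, say equal to $\sigma(\lambda)$. The levels with $\sigma(\lambda)=0$ contribute $o(1)$ to (8) in total variation. For the other levels, $s(\lambda)=\lim_{\epsilon\to0}t_j(\lambda,\epsilon)$ exists by (F2). Up to finitely many points, these levels split into boundedly many open intervals $U$ on which $\sigma$ is constant, and on which $s$ is $C^1$ and either is constant or has nowhere-zero derivative.

*Step 2: scales.* Suppose that $s$ is constant on $U$, and put $u(\lambda,\epsilon)=t_j(\lambda,\epsilon)-s$. If $u(\lambda,\cdot)$ vanishes near zero, then $\rho_\epsilon(s)=\lambda$ for all small $\epsilon$. This happens for at most one $\lambda$, which we discard.

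For fixed $z$, tameness makes $u$ definable in $\mathbb R_{\rm an}$. By (F3),

$$
u(\lambda,\epsilon)\sim c(\lambda)\epsilon^{\gamma(\lambda)},\qquad c(\lambda)\ne0,\quad\gamma(\lambda)\in\mathbb Q_{>0}.
$$

The exponent $\gamma=\lim\epsilon\,\partial_\epsilon u/u$ is definable jointly in $(z,\lambda)$ in the structure of Definition 1. Its range is countable, hence finite. It follows that $c$ is jointly definable too. After a further subdivision, $\gamma$ is constant on $U$, and $c$ is $C^1$ and either is constant or has nowhere-zero derivative.

We claim that $c$ is not constant. Otherwise take $\lambda\ne\lambda'$ in $U$. Both $u(\lambda,\cdot)$ and $u(\lambda',\cdot)$ are continuous near zero and asymptotic to $c\epsilon^\gamma$. For small $\epsilon$ there is therefore an $\epsilon'$ with $u(\lambda',\epsilon')=u(\lambda,\epsilon)$ and $\epsilon'/\epsilon\to1$. At the point $t=s+u(\lambda,\epsilon)$, inequality (4) gives

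$$
|\lambda-\lambda'|=|\rho_\epsilon(t)-\rho_{\epsilon'}(t)|\to0,
$$

a contradiction.

On an interval where $s(\lambda)$ is not constant, rename that function $c(\lambda)$ and take $s=0$ and $\gamma=0$. In both cases the functions

$$
c_\epsilon(\lambda)=\epsilon^{-\gamma}\big(t_j(\lambda,\epsilon)-s\big)
$$

converge pointwise on $U$ to a $C^1$ function $c$ with nowhere-zero derivative.

*Step 3: convergence in total variation.* Take a cell decomposition of the $(\lambda,\epsilon)$-plane compatible with the domain of $c_\epsilon(\lambda)$ and with the line $\epsilon=0$. Choose it so that on each open cell in the domain, $c_\epsilon(\lambda)$ is $C^2$ and $\sigma_j$, $\partial_\epsilon c_\epsilon$ and $\partial_\epsilon\partial_\lambda c_\epsilon$ have constant signs.

Over all but finitely many $\lambda\in U$, the cell just above $\epsilon=0$ is an open band $0<\epsilon<e(\lambda)$ with $e$ continuous. On it, $c_\epsilon$ and $\arctan\partial_\lambda c_\epsilon$ are monotone in $\epsilon$. Their limits are definable, hence continuous outside a finite set. By Dini's theorem the convergence is locally uniform outside that set. The limit of $\partial_\lambda c_\epsilon$ cannot be infinite on an interval, because $c_\epsilon$ converges. Thus $c_\epsilon\to c$ in $C^1$ on every compact interval $U'\subset U$ that avoids a certain finite set.

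For small $\epsilon$, the image of Lebesgue measure on $U'$ under $c_\epsilon$ has density $1/|c_\epsilon'\circ c_\epsilon^{-1}|$ on $c_\epsilon(U')$. These densities converge almost everywhere to the corresponding density for $c$, and all have the same mass. By Scheffé's lemma they converge in $L^1$. Finitely many disjoint intervals $U'$ cover $U$ up to arbitrarily small measure.

Hence the part of (8) belonging to $(j,U)$, after the rescaling $v=(t-s)/\epsilon^\gamma$, converges in total variation to the measure with density

$$
\phi(v)=\frac{\sigma\,\mathbf 1_{c(U)}(v)}{|c'(c^{-1}(v))|}.
$$

This function has $L^1$ norm $|U|\le1$. Rescaling preserves total variation, so summing over $j$ and $U$ proves (7).

The intervals $U$ and the functions $s$ and $\phi$ depend definably on $z$, and so are Borel. Finally, index the terms by $j$, the position of $U$ and the value of $\gamma$, inserting zero terms where needed. Then $N$ and the exponents do not depend on $z$. ∎

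**Lemma 3.** *Let $s(z)$ be measurable and let $\phi\in L^1(\mathcal D\otimes dv)$. Put $J(z)=\int\phi(z,v)\,dv$ and $\mu=\mathbb E[J(z)\delta_{s(z)}]$. Then, locally in measure as $h\downarrow0$,*

$$
\mathbb E\Big[\frac1h\,\phi\Big(z,\frac{t-s(z)}h\Big)\Big]\to\mu'(t).
$$

*Proof.* If $\phi(z,v)=\mathbf 1_E(z)q(v)$ with $q$ a step function, this follows from (3). Linear combinations of such functions are dense in $L^1(\mathcal D\otimes dv)$. Both sides depend linearly on $\phi$ and have $L^1(dt)$ norm at most $\|\phi\|_1$, uniformly in $h$. Approximation and Markov's inequality give the general case. ∎

**Proof of Theorem 1.** Let $\lambda$ be uniform on $[0,1]$ and independent of $z$. Then $R_+(w)=\Pr(\rho_0(z,w)>\lambda)$, so Lemma 1 with $\zeta=(z,\lambda)$ proves part 1.

For part 2, fix a line in direction $i$ and an interval $I$. The integral in (7) is bounded uniformly in $z$ and $\epsilon$, so its expectation tends to zero. Define the finite signed measure

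$$
\mu=\sum_{r:\,\gamma_r=0}\mathbb E\big[\phi_r(z,t-s_r(z))\big]\,dt+\sum_{r:\,\gamma_r>0}\mathbb E\Big[\delta_{s_r(z)}\int\phi_r(z,v)\,dv\Big].
$$

By Lemma 3 with $h=\epsilon^{\gamma_r}$, we have $\mathbb E\,\partial_t\rho_\epsilon\to\mu'$ in measure on $I$.

Testing (7) against smooth functions shows also that $\mathbb E\,\partial_t\rho_\epsilon\to\mu$ as distributions on $I$. Since $\mathbb E\rho_\epsilon\to R_+$ boundedly, $\mu$ is the distributional derivative of $R_+$ on $I$. So $R_+$ agrees almost everywhere on $I$ with a constant plus the distribution function of $\mu$. It follows that $\partial_iR_+=\mu'$ at almost every point of $I$ where $R_+$ is differentiable.

Thus, on almost every line in direction $i$, the $i$-th coordinate of $g^+_\epsilon$ converges locally in measure to $\partial_iR_+$. Integrating over the lines, with bounded convergence, proves part 2.

For part 3, note that $R_-\le R\le R_+$. At a point where $R_+$ and $R_-$ are equal and differentiable, their difference has a minimum, so their gradients agree. The function $R$ lies between them and is therefore differentiable there with the same gradient. ∎

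**Proof of Corollary 1.** Fix a box $Q$, and let $K(x)<\infty$ be the least common Lipschitz constant of the scores on $Q$. Then $|\nabla\rho_\epsilon|\le2K(x)/\epsilon$ there. On the event $K\le M$, (5) gives $\int_Q|\nabla\rho_\epsilon|^2\le2MC_Q/\epsilon$. We bound the contribution of this event by its variance, and that of its complement by (5):

$$
\mathbb E\int_Q|\hat g^+_n-g^+_{\epsilon_n}|\,dw\le\Big(\frac{2MC_Q\operatorname{vol}Q}{n\epsilon_n}\Big)^{1/2}+2C_Q\Pr(K>M).
$$

Let $n\to\infty$ and then $M\to\infty$. Together with Theorem 1, this gives convergence in measure on the product of $Q$ and the sample space. The law of $w$ is absolutely continuous and $Q$ is arbitrary, so the claim follows. ∎

### D. Proof of the Pointwise Loss Gradient Theorem

**Lemma 4.** *Let $\nu$ be a finite positive measure on the examples. Let $s(z)$ and $\phi_\epsilon(z,v)$ be definable, with $|\phi_\epsilon(z,v)|\le C\,\mathbf 1\{|v|\le C\}$. Suppose that for each $z$, the function $\phi_\epsilon(z,\cdot)$ equals one fixed step function for all small $\epsilon$. Then*

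$$
\frac1\epsilon\int\phi_\epsilon\Big(z,\frac{t-s(z)}\epsilon\Big)\,d\nu(z)
$$

*converges for almost every $t$.*

*Proof.* Fix $\eta>0$. For each $z$ there are an integer $k$ and step functions $p\le q$, with rational values and endpoints, such that $\int(q-p)\le\eta$ and $p\le\phi_\epsilon(z,\cdot)\le q$ for all $\epsilon\le1/k$. Enumerate the triples $(k,p,q)$ and assign each $z$ to the first one that works. The resulting classes are Borel.

Let $\nu_r$ be the image under $s$ of the restriction of $\nu$ to class $r$, and put $\nu_{>N}=\sum_{r>N}\nu_r$. By (3), the upper and lower limits in the lemma differ, almost everywhere, by at most

$$
\eta\sum_{r\le N}\nu_r'(t)+4C^2\nu_{>N}'(t).
$$

The integral of this bound is at most $\eta\|\nu\|+4C^2\|\nu_{>N}\|$. Let $N\to\infty$ and then $\eta\to0$. ∎

**Proof of Theorem 2.** By Theorem 1, it suffices to show that the limit exists almost everywhere. Write $F_k=F(x,k,w)$ for $k\in\mathcal Y$.

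*Case 1: output biases.* Rotate $b$ so that the first coordinates of the $a_k$ are distinct, and absorb its other coordinates into $\theta$. We may then assume that $F_k=f_k(x,\theta)+a_kb$ with distinct scalars $a_k$. Scores $j$ and $k$ cross only at

$$
b=s_{jk}=\frac{f_j-f_k}{a_k-a_j}.
$$

Hence ties have probability zero for almost every $w$, and part 3 of Theorem 1 applies.

The vector $V_{jk}=\nabla_w(F_k-F_j)=(a_k-a_j)(-\nabla_\theta s_{jk},1)$ does not depend on $b$. Apply the bound (5) to $s_{jk}$ clipped to $[-T-1,T+1]$. It shows that for almost every $\theta$ and every integer $T\ge1$, the measure

$$
d\nu=|V_{jk}|\,\mathbf 1\{|s_{jk}|\le T\}\,d\mathcal D
$$

is finite. Fix such a $\theta$ at which all $f_k$ are almost surely differentiable.

Let $\phi_\epsilon^{jk}(z,v)$ be the indicator that $y_w=j$ and $y_{\rm direct}=k$ at $b=s_{jk}+\epsilon v$. Then

$$
g^+_\epsilon(\theta,b)=\sum_{j\ne k}\mathbb E\Big[V_{jk}\,\frac1\epsilon\,\phi^{jk}_\epsilon\Big(z,\frac{b-s_{jk}}\epsilon\Big)\Big].
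$$

The indicated event forces $0\le F_j-F_k\le\epsilon$, so $|v|\le1/|a_j-a_k|$. On this range, for fixed $z$ and small $\epsilon$, only outputs $l$ that are maximal at $b=s_{jk}$ can solve either inference problem. Among them, the two problems maximize $a_lv$ and $a_lv+L(y,l)$ respectively. So $\phi_\epsilon^{jk}(z,\cdot)$ is eventually a fixed step function.

Apply Lemma 4 with the measure $\nu$ to each coordinate of $\phi_\epsilon^{jk}V_{jk}/|V_{jk}|$. For $|b|<T$ and small $\epsilon$, the restriction $|s_{jk}|\le T$ has no effect. The limit therefore exists for almost every $b$.

*Case 2: piecewise multilinear scores.* Fix a coordinate $t=w_i$ and write $\bar w$ for the others. As a function of $t$, each $P_r$ is affine, with slope $\sigma_r(x,\bar w)$. Let $\bar\kappa(x,\bar w)$ be the largest of $16$ and the numbers $|\sigma_r|$ and $1/|\sigma_r|$, over the non-zero slopes. We first show that

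$$
\mathbb E[\log\log\bar\kappa(x,\bar w)]<\infty\quad\text{for almost every }\bar w.\tag{9}
$$

The mean of $\log|\alpha+\beta t|$ over $[-T,T]$ is at least $\log\max(|\alpha|,|\beta|)-C_T$. Let $p$ be a non-zero polynomial of degree at most one in each variable, and let $\|p\|$ be its largest coefficient in absolute value. By induction on the number of variables, the mean of $\log(|p|/\|p\|)$ over a fixed cube is bounded below, uniformly in $p$. This function is also uniformly bounded above, so its $L^1$ norm is bounded.

Applying this to the polynomials $\sigma_r(x,\cdot)$, the mean of $\log\bar\kappa(x,\cdot)$ over the cube is at most $C\log\kappa(x)$. Jensen's inequality and Fubini's theorem give (9).

Fix $\bar w$ satisfying (9). The score differences are continuous in $t$ and take their values from a finite list of affine functions. They are therefore piecewise affine, and almost every $t$ is almost surely not a breakpoint. When $\sigma_r\ne0$, let $s_r$ be the zero of $P_r$.

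Given $(z,t,\epsilon)$, put $j=y_w$ and $k=y_{\rm direct}$. Let $\chi_r$ be the indicator that $r$ is the first index for which $F_j-F_k=P_r$ in a neighborhood of $t$. The $i$-th coordinate of $g_\epsilon^+$ is then $\mathbb E\,G_\epsilon$, where

$$
G_\epsilon(z,t)=-\sum_{r:\,\sigma_r\ne0}\frac{\sigma_r}\epsilon\,\chi_r,\qquad
\chi_r\le\mathbf 1\{|t-s_r|\le\epsilon/|\sigma_r|\}.
$$

Write $t=s_r+\epsilon v$ with $|v|\le1/|\sigma_r|$. For fixed $z$ and small $\epsilon$, all score differences are affine on each side of $s_r$ in this range, and only outputs that are maximal at $s_r$ compete. As in Case 1, $\chi_r$ is eventually a fixed step function of $v$. Lemma 4 shows that $\mathbb E[G_\epsilon\mathbf 1\{\bar\kappa\le M\}]$ converges almost everywhere for each integer $M$.

It remains to control the examples with $\bar\kappa>M$. For $l\in\mathbb Z$ define

$$
\nu_l^M=\sum_r\mathbb E\big[\delta_{s_r}\mathbf 1\{\bar\kappa>M,\ 2^l\le|\sigma_r|<2^{l+1}\}\big],\qquad
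H_M=\sum_l\mathcal M\nu_l^M .
$$

Then $\sup_\epsilon\mathbb E[|G_\epsilon|\mathbf 1\{\bar\kappa>M\}]\le4H_M$.

We sum the weak-type bounds by the truncation argument of Stein and Weiss (1969). Let $0<\delta<1$ and $\delta_l=\delta(2+|l|)^{-2}$, so that $\sum_l\delta_l\le2\delta$. For a bounded interval $I$,

$$
\int_I\min(1,H_M)\,dt
\le\sum_l\Big(\delta_l|I|+\int_{\delta_l}^1\frac{2\|\nu_l^M\|}\lambda\,d\lambda\Big)
\le2\delta|I|+2\sum_l\|\nu_l^M\|\log\frac{(2+|l|)^2}\delta .
$$

An example contributes to $\nu_l^M$ only if $|l|\le1+\log_2\bar\kappa$, and it contributes at most $m$ atoms in total. The last sum is therefore at most

$$
C\,\mathbb E\big[\big(\log\log\bar\kappa+\log(1/\delta)\big)\mathbf 1\{\bar\kappa>M\}\big],
$$

which tends to zero as $M\to\infty$ by (9). Since $\delta$ is arbitrary and $H_M$ decreases in $M$, we obtain $H_M\to0$ almost everywhere. The upper and lower limits of $\mathbb E\,G_\epsilon$ differ by at most $8H_M$, so the limit exists for almost every $t$. Fubini's theorem, applied for each coordinate $i$, completes the proof. ∎
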